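# Two Sharp Exponents for Solving a Mixture of Many Random Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples an efficient algorithm needs to solve a mixture of $k\le p$ noiseless linear equations with Gaussian covariates in $\mathbb R^p$. For balanced, well-conditioned mixtures, Yi, Caramanis and Sanghavi showed that $\widetilde O(k^{10}p)$ samples suffice and asked for the right dependence on $k$. We solve these mixtures exactly in polynomial time from $\widetilde O(k^2p+k^{7/2})$ samples. With no non-degeneracy assumption, we solve every balanced mixture from $\widetilde O(k^2p+k^4)$ samples. We also prove that, up to logarithmic factors, every term in both bounds is necessary for estimators of polylogarithmic degree. The first term is the cost of finding the span of the parameters. The second is the cost of telling them apart inside that span, and degeneracy raises it by a factor of $\sqrt k$.

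## 1 Introduction

A mixture of linear equations produces samples $(x_i,y_i)$ according to
$$y_i=\langle x_i,\beta_{z_i}\rangle,\qquad x_i\sim\mathcal N(0,I_p),\qquad \mathbb P(z_i=j)=\omega_j\quad(j\in[k]).\tag{1}$$
All covariates and labels are independent, and the labels $z_i$ are hidden. The task is to recover the set $\{\beta_1,\dots,\beta_k\}$ exactly. When the weights are of order $1/k$, exhaustive search succeeds with $O(kp)$ samples.

Yi, Caramanis and Sanghavi [YCS16] asked how many samples are needed to do this efficiently. They obtained $\widetilde O(k^{10}p)$ for well-conditioned parameters, observed roughly cubic growth in $k$ in experiments, and left the true dependence open. We determine it, taking low-degree polynomials as the model for lower bounds.

| Balanced mixtures, $k\le p/2$ | Earlier polynomial-time bound | Our upper and lower bound, up to logarithms |
|---|---|---|
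| well-conditioned | $k^{10}p$ [YCS16] | $k^2p+k^{7/2}$ |
| arbitrary | an unspecified polynomial [CQW26] | $k^2p+k^4$ |

The exponents have a simple explanation. Once the span of the parameters is known, the whitened empirical moment of order $m$ resembles $\lambda\sum_j e_j^{\otimes m}$ plus unit noise, in dimension $k$, with $\lambda=\sqrt n/k$. Known algorithms for tensor PCA need $\lambda\approx k^{m/4}$ [RM14, HSS15], which means $n\approx k^{2+m/2}$. The second moment is invariant under rotations of the whitened parameters, so $m=3$ is the first useful order. If the parameters come in pairs $\pm\beta_j$, odd moments vanish and $m=4$.

This heuristic leaves two difficulties. For the upper bound, moments of any fixed order can fail to identify a degenerate mixture, so it is not clear that $m=4$ is the worst case. For the lower bound, one cannot reduce to a single spike by revealing the other $k-1$, because the second moment would then reveal the last one.

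### 1.1 Comparison to Prior Art

Without non-degeneracy, the dependence of the running time on $k$ was improved from exponential [LL18] to subexponential [CLS20] and then to quasi-polynomial [DK20]. Cao, Qi and Wang [CQW26] recently obtained polynomial time. Their result covers noise and does not depend on the separation, but their polynomial is large and is not optimized. Our bound depends polylogarithmically on the separation and has sharp exponents.

Our algorithms use several known ideas.

- Fourier weights on the residual appear in [CLS20], and shrinking a cover of the parameters appears in [DK20, CQW26].
- Building high tensor powers by repeated projection is due to Liu and Li [LL22], and was developed in [DK25].
- The matrix $\sum_cT_c\otimes T_c$ comes from [HSS15].
- Gaussian rounding and singular value clipping come from [MSS16, SS17].

The new algorithmic point is a product estimator whose variance does not grow with its order. We combine it with an analysis in operator norm, so that polylogarithmic orders cost only logarithmic factors more than order four.

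Our lower bound is in the estimation framework of Schramm and Wein [SW22]. Like [Wei23, SW25], it bounds the norm of an estimator from below by projecting onto orthogonal functions of the latent variables. A quadratic price in the inverse weight is known for statistical queries in regression with oblivious contamination [DGKLP25].

The closest result is that of Carpentier and Verzelen [CV26]. For clustering Gaussian mixtures with more groups than dimensions, they find low-degree sample thresholds of the form $k^2p^{m/2}$, which formally give the exponent $7/2$ as $k$ decreases to $p$. There, as in [Wei23], the components are numerous enough to hide one another's low moments. When $k\le p$ the first two moments are highly informative. We sum their contribution exactly, by a Gaussian change of measure written in mean parameters.

### 1.2 Notation and Outline

We write $\|\cdot\|$ for Euclidean, operator and $L^2$ norms, and $\|\cdot\|_F$ for the Frobenius norm. For a 3-tensor $T$, let $T_c=T(\cdot,\cdot,e_c)$, and let $\|T\|_{(1)}$ be the operator norm of its flattening along the first index. If the slices are symmetric, then $\|T\|_{(1)}^2=\|\sum_cT_c^2\|$. Put
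$$M_a=\sum_j\omega_j\beta_j^{\otimes a},\qquad\sigma_k=\sigma_k(M_2).$$
The algorithms are given $k$ and lower bounds $\underline\omega\le\min_j\omega_j$ and $\Delta\le\min_{i\ne j}\|\beta_i-\beta_j\|$. The notation $\widetilde O$ hides powers of $\log(2p/(\underline\omega\Delta))$. We count real arithmetic operations, with Gaussian sampling, elementary functions and eigendecomposition as primitives.

Section 2 describes the algorithms and Section 3 states the results. Section 4 contains the main proofs, Section 5 the proofs of the lemmas, and Section 6 the standard facts we use.

## 2 Algorithms

Each successive estimation step uses a fresh batch of samples. Estimates made in parallel for different candidates share a batch.

### 2.1 Four Subroutines

Call a random tensor $Z$ *normalized* if $\mathbb E\langle Z,A\rangle^2\le\|A\|_F^2$ for all $A$. Orthogonal projections preserve this property. "Estimate to accuracy $\eta$" always refers to the following lemma.

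**Lemma 1 (Averaging).** *Let $Z$ be a normalized $N_1\times N_2$ random matrix and $N=N_1+N_2$. With probability $1-\zeta$, the average of $CN\eta^{-2}\log(N/\zeta)$ independent copies of $Z\,\mathbb 1\{\|Z\|_F\le N/\eta\}$ is within $\eta$ of $\mathbb EZ$ in operator norm.*

For $t>0$ and $v\in\mathbb R^p$, define the feature map
$$\varphi_{t,v}(\beta)=e^{-t^2\|\beta-v\|^2/2}\,\bigl(1,\ t(\beta-v)\bigr)\in\mathbb R^{p+1}.$$
With $s=t^2\|\beta-v\|^2$, it satisfies
$$e^{-s^2/2}\le\|\varphi_{t,v}(\beta)\|^2=e^{-s}(1+s)\le1.\tag{2}$$

**Lemma 2 (Product estimator).** *For any $(t_1,v_1),\dots,(t_N,v_N)$, one sample from (1) yields a normalized unbiased estimator of $\sum_j\omega_j\bigotimes_{a\le N}\varphi_{t_a,v_a}(\beta_j)$. The estimator is the real part of a rank-one tensor.*

The subroutine ROUND takes a 3-tensor $\mathcal T$ with symmetric $N\times N$ slices. It draws a standard Gaussian vector $g$, computes a top unit eigenvector $u$ of $\mathcal T(\cdot,\cdot,g)$, and outputs $\mathcal T(u,u,\cdot)$. It repeats this polynomially many times.

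**Lemma 3 (Rounding).** *Let $\delta\le1/4$ and $\|\mathcal T\|_{(1)}\le1+\delta$. Suppose $\|f\|\le1$ and $\mathcal T(u_0,u_0,f)\ge1-\delta$ for some unit vector $u_0$. Then each trial of* ROUND *lands within $\sqrt{7\delta}$ of $f$ with probability at least $\frac14(2N)^{-64/\delta^2}$.*

The subroutine FINISH takes a list of candidates and $n_0=\lceil C(p+\log(k/\zeta))/\underline\omega\rceil$ samples. For each candidate it solves the $p$ equations with the smallest residuals. It outputs the solutions that satisfy at least $p+1$ of the $n_0$ equations. This is a variant of [YCS16, Lemma 3].

**Lemma 4 (Finishing).** *Almost surely,* FINISH *outputs only true parameters. With probability $1-\zeta$, it outputs every $\beta_j$ that is within $\zeta\Delta/(4n_0^2)$ of a candidate.*

### 2.2 Well-Conditioned Mixtures

Let $H_a(x)$ be the Hermite tensor with leading term $x^{\otimes a}$. For $a=2,3$, the tensor $y^aH_a(x)/a!$ is unbiased for $M_a$ [YCS16, Lemma 1]. If all $\|\beta_j\|\le1$, it is normalized up to a constant factor, by Cauchy–Schwarz and hypercontractivity. Define $K(A,B)=\sum_cA_c\otimes B_c$, using the Kronecker product.

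**Algorithm 1.** Put $\eta=c/\log(2k)$. Repeat the following round while $k'\ge1$ parameters remain unrecovered.

1. Let $P$ project onto the orthogonal complement of the recovered parameters. Estimate $kM_2$ to accuracy $\eta$ and compress the estimate by $P$. From its top $k'$ eigenpairs $(Q,\Lambda)$, form $W=Q\Lambda^{-1/2}$.
2. Form two independent ordinary empirical averages $\widehat T,\widehat T'$ for $T=kM_3(W,W,W)$. Let the columns of $V$ be the top $k'$ eigenvectors of $K(\widehat T',\widehat T)$.
3. View $V$ as a $k'\times k'\times k'$ tensor. Clip at $1$ the singular values of its flattening along the first index, then along the second, and symmetrize these two indices. Apply ROUND. For each output $f$, let $u$ be a top left singular vector of the $k'\times k'$ matrix $Vf$.
4. For each $u$, repeat $O(\log(1/\eta))$ times: let $v$ estimate $kM_3(Wu,Wu,\cdot)$ to accuracy $\eta$, and set $u\leftarrow W^\top v/\|W^\top v\|$.
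5. For each $v$, start from $r=C\eta$ and repeat $O(\log 2p)$ times: let $(m_0,m_1)$ estimate $\sum_j\omega_j\varphi_{1/r,v}(\beta_j)$ to accuracy $\underline\omega/100$, and set $v\leftarrow v+rm_1/m_0$ and $r\leftarrow r/2$.
6. Apply FINISH to the resulting candidates.

### 2.3 Arbitrary Mixtures

The next procedure locates the parameters in a ball more precisely. We state it for the unit ball. For the ball $B(v,r)$, replace $y$ by $(y-\langle v,x\rangle)/r$ and undo the change at the end.

Fix a small absolute constant $\delta$, and put
$$\eta=\delta^4\underline\omega,\qquad L=\lceil\delta^{-4}\log^2(1/\eta)\rceil,\qquad\varphi_j=\varphi_{L^{-1/4},0}(\beta_j),\qquad\varphi'_j=\varphi_{\delta^{1/4},0}(\beta_j).$$
"Top eigenspace" means the span of the top $k$ eigenvectors, or the whole space if its dimension is smaller.

**Algorithm 2 (ZOOM).**

1. Make all estimates in this step to accuracy $\eta/(8L^2)$. Let $V_1$ and $V'$ be the top eigenspaces of estimates of $\sum_j\omega_j\varphi_j\varphi_j^\top$ and $\sum_j\omega_j\varphi'_j\varphi_j'^\top$. For $l=2,\dots,L$, let $V_l$ be the top eigenspace of an estimate of the compression of $\sum_j\omega_j\varphi_j^{\otimes l}(\varphi_j^{\otimes l})^\top$ to $V_{l-1}\otimes V_1$.
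2. Write $a_j=P_{V_L}\varphi_j^{\otimes L}$ and $f_j=P_{V'}\varphi_j'$. Estimate $M=\sum_j\omega_ja_ja_j^\top$ and $T=\sum_j\omega_ja_j\otimes a_j\otimes f_j$ to accuracy $\eta$, the latter in $\|\cdot\|_{(1)}$.
3. Put $W=(\widehat M+\delta^2\underline\omega I)^{-1/2}$ and apply ROUND to $\mathcal T=\widehat T(W,W,I)$. Each output $(m_0,m_1)\in\mathbb R^{p+1}$ with $m_0\neq0$ gives a candidate $c=\delta^{-1/4}m_1/m_0$.
4. For each candidate $c$, estimate $M^c=\sum_j\omega_je^{-100\|\beta_j-c\|^2}a_ja_j^\top$ to accuracy $\eta$. Output $c$ if $\lambda_{\max}(\widehat M^c-\widehat M/2)>2\eta$.

All these quantities are projections of the tensors in Lemma 2. We symmetrize each single-sample estimator in its first two indices before averaging. A basis of $V_l$ is stored in the coordinates of $V_{l-1}\otimes V_1$. A rank-one tensor can then be projected onto $V_l$ in $l$ steps, and no large tensor is ever formed.

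## 3 Theoretical Results

For the upper bounds we assume $\max_j\|\beta_j\|\le1$.

### 3.1 Exact Recovery

**Condition 1 (Well-conditioned).** For a known constant $\kappa$, we have $\sigma_k\ge1/(\kappa k)$ and $\max_j\omega_j\le\kappa/k$.

Under this condition, Corollary 1 of [YCS16] requires $\widetilde O(k^{10}p)$ samples.

**Theorem 1.** *Under Condition 1, Algorithm 1 recovers $\{\beta_j\}$ exactly with probability at least $0.99$. It runs in polynomial time and uses $\widetilde O(k^2p+k^{7/2})$ samples. The constants, including the exponent of the running time, depend only on $\kappa$.*

**Theorem 2.** *For arbitrary distinct $\beta_1,\dots,\beta_k$, there is an algorithm that recovers $\{\beta_j\}$ exactly with probability at least $0.99$. It runs in time $\mathrm{poly}(p,1/\underline\omega,\log(1/\Delta))$ and uses*
$$\widetilde O\bigl((p+k^2)/\underline\omega^2\bigr)$$
*samples. For $\underline\omega\gtrsim1/k$, this is $\widetilde O(k^2p+k^4)$.*

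**Remark 1 (Time complexity).** Both running times have large exponents because of the repetitions in ROUND. These repetitions affect the sample size only through a union bound.

### 3.2 Matching Lower Bounds

Draw $\beta_1,\dots,\beta_k$ independently from $\mathcal N(0,I_p/p)$, and consider two ensembles.

- The *plain ensemble* has parameters $\beta_j$ with weights $1/k$. If $k\le p/2$, then after scaling by $1/2$ it satisfies Condition 1 with high probability. Put $m_*=3$.
- The *signed ensemble* has the $2k$ parameters $\pm\beta_j$ with equal weights. Its separation is bounded below with high probability. Put $m_*=4$.

The number of samples is Poisson with mean $n$. A *statistic of degree $D$* has the form
$$f=\sum_{r=0}^D\ \sum_{i_1,\dots,i_r\text{ distinct}}P_r(\xi_{i_1},\dots,\xi_{i_r}),\qquad\xi_i=(x_i,y_i),$$
where $P_r$ is a polynomial of degree at most $D$ in each sample. Every polynomial of degree $D$ that is symmetric in the samples has this form. We ask only for an estimate of the scalar
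$$S=\sum_{j=1}^k\beta_{j1}\beta_{j2}\beta_{j3}\beta_{j4}.$$
In either ensemble, anyone who has solved the mixture knows $S$ exactly.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $D\ge4$ and $D^C\le k\le p$. In either ensemble, if*
$$n\le D^{-C}\bigl(k^2p+k^{2+m_*/2}\bigr),$$
*then every statistic $f$ of degree $D$ satisfies $\mathbb E(f-S)^2\ge(1-k^{-1/2})\,\mathbb ES^2$.*

Below the threshold, then, no such statistic does appreciably better than the constant $0$. Above it, constant degree is enough.

**Proposition 4.** *Fix $a\in(0,1)$ and $\epsilon\in(0,1/2]$, and let $k=\lfloor p^a\rfloor$. In either ensemble, if $n\ge p^\epsilon(k^2p+k^{2+m_*/2})$, then some statistic $f$ of constant degree satisfies $\mathbb E(f-S)^2=o(\mathbb ES^2)$ as $p\to\infty$.*

**Remark 2 (Scope).** For polylogarithmic $D$, Theorem 3 matches Theorems 1 and 2 up to logarithmic factors. A factor $k^\epsilon$ below the threshold, it rules out degree $k^{\epsilon/C}$. It is an unconditional statement about low-degree statistics and is only evidence about other algorithms. Lattice methods beat low-degree polynomials in some noiseless problems [ZSWB22], although we know of none that applies here.

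## 4 Proofs

### 4.1 Proof of Theorem 1

Constants in this proof may depend on $\kappa$. The matrix with columns $\sqrt{\omega_j}\beta_j$ has least singular value $\sqrt{\sigma_k}$. Hence $\omega_j\ge\sigma_k$ and $\|\beta_i-\beta_j\|^2\ge\sigma_k(1/\omega_i+1/\omega_j)$, so we may take $\underline\omega=1/(\kappa k)$ and $\Delta=1/\kappa$.

We show that a round recovers at least half of the remaining parameters, except with probability $c'/\log(2k)$ for as small a constant $c'$ as we wish. Then $O(\log2k)$ rounds suffice. In Steps 1–4, sums run over the remaining parameters.

**Step 1.** The matrix $kPM_2P$ has rank $k'$. Its range lies in that of $M_2$, so its nonzero eigenvalues are at least $1/\kappa$. It follows that $PW=W$, $\|W\|\lesssim1$ and $\|kW^\top M_2W-I\|\lesssim\eta$.

The square matrix $U$ with columns $u_j=\sqrt{k\omega_j}\,W^\top\beta_j$ is therefore within $O(\eta)$ of an orthogonal matrix. Call the columns of that matrix $e_j$. We have
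$$T=\sum_j\lambda_ju_j^{\otimes3},\qquad\lambda_j=(k\omega_j)^{-1/2}\asymp1,\qquad\|T\|_{(1)}\lesssim1.$$
By Lemma 1, this step uses $\widetilde O(k^2p)$ samples.

**Step 2.** We have
$$K(T,T)=(U\otimes U)\,\mathrm{diag}\bigl(\lambda_i\lambda_j\langle u_i,u_j\rangle\bigr)_{(i,j)}\,(U\otimes U)^\top.$$
This is within $O(\eta)$ of $\sum_j\lambda_j^2(e_j\otimes e_j)(e_j\otimes e_j)^\top$.

Let $Z$ be the single-sample estimator of $T$, and let the batch size be $n\ge k^2$. We have $\mathbb E\langle Z,B\rangle^2\lesssim k^2\|B\|_F^2$, even conditionally on the label. Hypercontractivity gives $\mathbb E\max_{i\le n}\|Z_i\|_F^2=\widetilde O(k^5)$. The flattening of $Z$ has matrix variance $O(k^4)$, so Fact A(iii) gives
$$\mathbb E\|\widehat T-T\|_{(1)}=\widetilde O(k^2/\sqrt n).$$

Now fix a symmetric tensor $A$. For a $k'\times k'$ matrix $X$, viewed as a vector,
$$\mathbb E\|K(A,Z)X\|^2=\sum_{a,b}\mathbb E\Bigl(\sum_{c,b'}(A_cX)_{ab'}Z_{bb'c}\Bigr)^2\lesssim k^3\sum_c\|A_cX\|_F^2\le k^3\|A\|_{(1)}^2\|X\|_F^2.$$
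Writing $K(A,Z)=\sum_c(A_c\otimes I)(I\otimes Z_c)$ also shows that $\|K(A,Z)\|\le\|A\|_{(1)}\|Z\|_F$. By Fact A(iii) again,
$$\mathbb E\|K(A,\widehat T-T)\|=\|A\|_{(1)}\cdot\widetilde O(k^{3/2}/\sqrt n).$$
The same bound holds with the arguments exchanged. Apply it to both terms of
$$K(\widehat T',\widehat T)-K(T,T)=K(\widehat T',\widehat T-T)+K(\widehat T'-T,T),$$
conditioning on $\widehat T'$ in the first. The expected error is $\widetilde O(k^{3/2}/\sqrt n+k^{7/2}/n)$.

By Markov's inequality, $n=\widetilde O(k^{7/2})$ makes the error at most $\eta$ with the required probability. By the Davis–Kahan theorem, there is then an orthonormal basis $(f_j)$ of $\mathbb R^{k'}$ with $\|Vf_j-e_j\otimes e_j\|\lesssim\eta$ for all $j$.

**Step 3.** As a tensor, $V$ is within $O(\eta\sqrt{k'})$ of $T^*=\sum_je_j\otimes e_j\otimes f_j$ in Frobenius norm. Each clipping, and the symmetrization, is a Frobenius projection onto a convex set containing $T^*$. So the resulting tensor $\mathcal T$ obeys the same bound.

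The second clipping multiplies the second index by a contraction, which preserves the effect of the first. Hence $\|\mathcal T\|_{(1)}\le1$. Since $\sum_j(1-\mathcal T(e_j,e_j,f_j))^2\lesssim\eta^2k'$, at least half of the indices $j$ satisfy $\mathcal T(e_j,e_j,f_j)\ge1-O(\eta)$.

Fix such a $j$. Lemma 3, with a small constant $\delta$, gives an output $f$ with $\|Vf-e_je_j^\top\|_F\lesssim\sqrt\delta$. The corresponding $u$ is within $O(\sqrt\delta)$ of $\pm e_j$.

**Step 4.** If the unit vector $u$ is within $\rho$ of $\pm e_j$, then
$$kM_3(Wu,Wu,\cdot)=\sum_i\langle u_i,u\rangle^2\beta_i=\beta_j+O(\rho^2+\eta).$$
Since $W^\top\beta_j=\lambda_ju_j$, the next $u$ is within $O(\rho^2+\eta)$ of $e_j$. The iteration ends with $\|v-\beta_j\|\le C\eta$.

**Steps 5 and 6.** Suppose $\|v-\beta_j\|\le r\le C\eta$. All other parameters are at distance at least $\Delta/2$ from $v$. By (2), their total contribution to the mean of $(m_0,m_1)$ has norm at most $\underline\omega/100$.

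Thus $(m_0,m_1)$ is within $\omega_j/50$ of $w\,(1,(\beta_j-v)/r)$ for some $w\ge0.6\,\omega_j$. The updated $v$ is within $r/2$ of $\beta_j$. After $O(\log2p)$ updates, Lemma 4 applies.

Each batch in Steps 4–6 has size $\widetilde O(k^2p)$, and there are polylogarithmically many batches. ∎

### 4.2 Proof of Theorem 2

We first show that ZOOM has two properties whenever its estimates are accurate and ROUND succeeds.

- **(a)** Every $\beta_j$ with $\|\beta_j\|\le1$ is within $1/100$ of an output.
- **(b)** Every output is within $1/10$ of some parameter.

**The subspaces.** Suppose a positive semidefinite matrix $B$ of rank at most $k$ is estimated to accuracy $\eta'$. If $P$ projects onto the top eigenspace of the estimate, Weyl's inequality gives $\|P^\perp BP^\perp\|\le2\eta'$.

Let $F_l$ have columns $\sqrt{\omega_j}\varphi_j^{\otimes l}$, and put $\epsilon_l=\|P_{V_l}^\perp F_l\|$. By (2), Fact B, and the identity $I-P\otimes P'=P^\perp\otimes I+P\otimes P'^\perp$,
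$$\epsilon_1\le\sqrt{2\eta'},\qquad\epsilon_l\le\epsilon_{l-1}+\epsilon_1+\sqrt{2\eta'}.$$
With $\eta'=\eta/(8L^2)$ this gives $\epsilon_L^2\le\eta$. In the same way, $\|f_j-\varphi'_j\|^2\le\eta/\underline\omega=\delta^4$ for all $j$.

**A witness for each parameter.** Fix $j$ with $\|\beta_j\|\le1$. Call $i$ *far* if $\|\beta_i-\beta_j\|>\delta$, and *near* otherwise. With $t=L^{-1/4}$,
$$\langle\varphi_i,\varphi_j\rangle=e^{-t^2(\|\beta_i\|^2+\|\beta_j\|^2)/2}\bigl(1+t^2\langle\beta_i,\beta_j\rangle\bigr).$$
If this is nonnegative, it is at most $e^{-t^2\|\beta_i-\beta_j\|^2/2}$. If it is negative, its absolute value is at most $t\le1/2$. So for far $i$ we have $\langle\varphi_i,\varphi_j\rangle^{2L}\le e^{-\delta^2\sqrt L}\le\eta$.

Put $\pi_i=\omega_i\langle a_i,a_j\rangle^2$. We have
$$\langle a_i,a_j\rangle=\langle\varphi_i,\varphi_j\rangle^L-\langle P_{V_L}^\perp\varphi_i^{\otimes L},\varphi_j^{\otimes L}\rangle.$$
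Also $\|a_j\|^2\ge e^{-1/2}-\delta^4$, by (2) and the bound on $\epsilon_L$. Therefore
$$\sum_{i\text{ far}}\pi_i\le2\eta+2\epsilon_L^2\le4\eta,\qquad\pi_j\ge\underline\omega/3.\tag{3}$$

**Rounding.** We have $W^{-2}\succeq M+\frac12\delta^2\underline\omega I$. So the matrix with columns $\sqrt{\omega_i}\,Wa_i$ is a contraction. By Fact B,
$$\|\mathcal T\|_{(1)}\le1+\eta\|W\|^2\le1+2\delta^2.$$
By (2), $\|\varphi'_j\|^2\ge1-\delta/2$. The feature map defining $\varphi'$ is $O(1)$-Lipschitz, so $\langle f_i,f_j\rangle\ge1-O(\delta)$ for near $i$. Take $u_0=W^{-1}a_j/\|W^{-1}a_j\|$. By (3),
$$\mathcal T(u_0,u_0,f_j)\ge\frac{\sum_i\pi_i\langle f_i,f_j\rangle-\eta}{\sum_i\pi_i+2\delta^2\underline\omega}\ge1-O(\delta).$$
Lemma 3 gives an output within $O(\sqrt\delta)$ of $\varphi'_j$. Its candidate $c$ is within $O(\delta^{1/4})\le1/100$ of $\beta_j$.

**Testing.** For this $c$ and every near $i$, we have $e^{-100\|\beta_i-c\|^2}\ge0.9$. By (3),
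$$a_j^\top(\widehat M^c-\widehat M/2)a_j\ge0.4\,\underline\omega/3-4\eta>2\eta.$$
Since $\|a_j\|\le1$, the candidate is kept. This proves (a).

If a candidate is farther than $1/10$ from every parameter, then $M^c\preceq M/2$ and it is rejected. This proves (b).

**The full algorithm.** Maintain at most $k$ centers whose balls of radius $r$ cover all parameters. Start from the center $0$ and $r=1$. Run ZOOM on every ball, pool the outputs, and keep a maximal subset with pairwise distances greater than $r/5$.

By (b), at most $k$ points are kept. By (a), their balls of radius $r/2$ cover the parameters. After $O(\log(2p/(\underline\omega\Delta)))$ halvings, apply FINISH.

Every estimated matrix has both dimensions at most $\max(p+1,k^2)$, and every accuracy is $\underline\omega$ divided by a polylogarithm. There are polylogarithmically many batches and polynomially many estimates. Lemma 1 and a union bound give the stated sample size. ∎

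### 4.3 Proof of Theorem 3

The proof has three parts. We write every statistic in terms of a generating function, bound its variance from below by the size of its coefficients, and bound its covariance with $S$ from above by the same quantity.

Put $b_j=\sqrt p\,\beta_j$, $\nu=n/k$ and $\tau=2D^{-C}$. At least one of two cases holds.

- **Case I:** $n\le\tau k^2p$. We set $m=2$.
- **Case II:** $n\le\tau k^{2+m_*/2}$. We set $m=m_*$.

Let $\mathcal M$ be the set of orders $1\le\ell<m$, keeping only even orders in the signed ensemble. In all cases $\mathcal M\subseteq\{1,2\}$.

#### 4.3.1 Hermite notation

Let $b\sim\mathcal N(0,I_p)$. The map $I_\ell(A)=\langle A,H_\ell(b)\rangle/\sqrt{\ell!}$ is an isometry from symmetric tensors onto the $\ell$-th Wiener chaos $\mathcal C_\ell$. Let $\Pi_\ell$ be the projection onto $\mathcal C_\ell$, and let $h_\ell$ be the normalized Hermite polynomial.

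For a sample, write $\hat x=x/\|x\|$ and $\tilde y=\sqrt p\,y/\|x\|$. Marginally, $\tilde y$ is standard normal and independent of $x$. Let $\mathcal B$ consist of the functions $\phi(\xi)=\sum_{\ell\le D}\phi_\ell(x)h_\ell(\tilde y)$ whose coefficients have all moments finite. It contains all polynomials of degree $D$ in one sample.

Let $\xi$ be a sample generated from $b$, with a random sign in the signed ensemble. Define $R\phi(b)=\mathbb E[\phi(\xi)\mid b]$ and $R^*g(\xi)=\mathbb E[g(b)\mid\xi]$. Since $h_\ell(\langle b,\hat x\rangle)=I_\ell(\hat x^{\otimes\ell})$,
$$\Pi_\ell R\phi=I_\ell\bigl(\mathbb E[\phi_\ell(x)\hat x^{\otimes\ell}]\bigr),\qquad R^*I_\ell(A)=\langle A,\hat x^{\otimes\ell}\rangle\,h_\ell(\tilde y).\tag{4}$$
In the signed ensemble, both expressions are replaced by zero for odd $\ell$.

For symmetric $A$, put $|A|_*^2=\sum_{c\ge0}\|\mathrm{tr}^cA\|_F^2$, where $\mathrm{tr}^c$ contracts $c$ pairs of indices. From now on, $\mathcal C_\ell$ carries the dual Hilbert norm
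$$|I_\ell(B)|=\sup_A\langle A,B\rangle/|A|_*.$$
It is at most the $L^2$ norm.

By Wick's formula, $\mathbb E\langle A,x^{\otimes\ell}\rangle^2$ is a sum of $(2\ell-1)!!$ terms of the form $\|\mathrm{tr}^cA\|_F^2$. Also $\mathbb E\|x\|^{2\ell}\ge p^\ell$. Hence (4) and Cauchy–Schwarz give
$$|\Pi_\ell R\phi|^2\le(2D/p)^\ell\|\phi\|^2.\tag{5}$$

#### 4.3.2 A generating function

Let $\Theta$ be the space of parameters $\theta=((g_\ell)_{\ell\in\mathcal M},\phi)$, with $g_\ell\in\mathcal C_\ell$ and $\phi\in\mathcal B$. Give it the norm
$$\|\theta\|^2=\sum_{\ell\in\mathcal M}k^{\ell/2}|g_\ell|^2+n\|\phi\|^2.\tag{6}$$
Set $g_\ell=0$ for $\ell\notin\mathcal M$. All series in $\theta$ are formal, and only their terms of degree at most $D$ matter.

Let $\diamond$ denote the Wick product, and put
$$\gamma=\exp^\diamond\bigl(g_1+g_2-\tfrac12g_1\diamond g_1\bigr),\qquad u=\nu\sum_{\ell\ge m}\Pi_\ell R\phi.$$
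Write $g_1=\langle\mu,b\rangle$ and $g_2=\frac12\langle\Sigma+\mu\mu^\top,bb^\top-I\rangle$. Then $\gamma$ is the Taylor series of the density of $\mathcal N(\mu,I+\Sigma)$ relative to $\mathcal N(0,I)$. Indeed, both pair with $e^{\langle s,b\rangle-\|s\|^2/2}$ to give $e^{\langle s,\mu\rangle+s^\top\Sigma s/2}$. Note that $\Pi_\ell\gamma=g_\ell$ for $\ell=1,2$.

Define
$$F(b)=\begin{cases}\gamma(b)\,e^{\tilde u(b-\mu)},\ \text{ where }\tilde u=\sum_{\ell\ge2}\Pi_\ell[u(\cdot+\mu)],&\text{in Case I},\\ \gamma(b)\,e^{u(b)},&\text{in Case II},\end{cases}\qquad w=\frac F{\mathbb EF}.$$
In both cases $w=1+g_1+g_2+u+O(\theta^2)$.

Let the *unit* $U_j$ consist of $b_j$ and the samples generated from it. The units are independent and identically distributed. Given $b_j$, the samples of $U_j$ form a Poisson process of total mass $\nu$. Define
$$1+\Gamma(U)=w(b)\,e^{-\nu R\phi(b)}\prod_{\xi\in U}(1+\phi(\xi)),\qquad G=\prod_{j=1}^k(1+\Gamma(U_j)).$$
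The Poisson generating functional gives $\mathbb E[1+\Gamma\mid b]=w(b)$, so $\mathbb E\Gamma=0$.

For any series $X$, write $X=\sum_aX_a(\theta^{\otimes a})$, with $X_a$ linear on symmetric tensors over $\Theta$. We claim that every statistic of degree $D$ can be written as
$$f=\mathbb Ef+\sum_{a=1}^DG_a(A_a)\tag{7}$$
for some symmetric tensors $A_a\in\Theta^{\otimes a}$.

To see this, fix $\phi$. We choose series $g_\ell(s)$, with no constant term, such that $F$ is proportional to $e^{s\nu R\phi}$ at $\theta=(g(s),s\phi)$.

- In Case II, take the Gaussian with $\gamma\propto\exp(s\nu\sum_{\ell\in\mathcal M}\Pi_\ell R\phi)$.
- In Case I, up to an additive constant, $\log F=\langle\mu-\mathbb E\nabla u(\cdot+\mu),b\rangle+u(b)$. So take the formal solution of $\mu=s\nu\,\mathbb E\nabla R\phi(b+\mu)$. It is zero in the signed ensemble.

Along this curve, $G=c(s)\prod_i(1+s\phi(\xi_i))$ for a scalar series with $c(0)=1$. Comparing coefficients of $s^r$ shows that $\sum_{\text{distinct}}\phi(\xi_{i_1})\cdots\phi(\xi_{i_r})$ has the form (7). By polarization, so does every statistic of degree $D$.

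#### 4.3.3 The key estimate

Put $\varrho=3D^{3/2}$ and $\|X\|_\varrho=\sum_{a\le D}\varrho^a\|X_a\|$. Here $\|X_a\|$ is the operator norm for the Hilbert tensor norm on $\Theta^{\otimes a}$. This norm is submultiplicative under tensor products of series.

Expanding the exponential, write $F=\sum_{j\ge0}F^{(j)}$, where $F^{(j)}$ has degree $j$ in $\phi$. Thus $F^{(0)}=\gamma$.

**Lemma 5.** *Let $\alpha=2D^6k^{-1/4}$ and $\varepsilon=D^{60}\sqrt\tau$. For all $\ell,j\ge0$,*
$$\|\Pi_\ell F^{(j)}\|_\varrho\le2\alpha^\ell\varepsilon^j.$$

The proof is in Section 5.5. By taking $C$ large, we may make $\alpha$ and $\varepsilon$ smaller than any fixed power of $1/D$. The lemma gives $\|\mathbb EF-1\|_\varrho\le4\varepsilon$, and so $\|1/\mathbb EF-1\|_\varrho\le8\varepsilon$. Therefore
$$\|\Pi_\ell(w-\gamma)\|_\varrho\le36\,\varepsilon\alpha^\ell,\qquad\|\Pi_\ell w\|_\varrho\le3\alpha^\ell.\tag{8}$$

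#### 4.3.4 A lower bound on the variance

Consider the series
$$\Psi(\theta)=\bigl((\Pi_\ell w)_{\ell\in\mathcal M},\ \phi\cdot R^*w\bigr).$$
Its values are normed as in (6), with any square-integrable function allowed in the last slot. Its linear term is the identity. We claim that
$$\|\Psi_a\|\le\varrho^{-a}\qquad(2\le a\le D).\tag{9}$$

By (8), the slot $\ell\in\mathcal M$ of $\Psi-\mathrm{id}$ has $\varrho$-norm at most $36\,\varepsilon\alpha^\ell k^{\ell/4}\le144D^{12}\varepsilon$.

For the last slot, consider the map $\phi\otimes g\mapsto\phi\,R^*g$ on $\mathcal B\otimes\mathcal C_\ell$. Only $\ell\le D^2$ occurs. Regard an element $\Phi$ of this space as a $\mathcal C_\ell$-valued function of $\xi$. By (4) and $|\hat x^{\otimes\ell}|_*^2\le2^\ell$, its image is pointwise at most $2^{\ell/2}|h_\ell(\tilde y)|\,|\Phi(\xi)|$. By Fact C(iii), the map has norm at most $(4D)^\ell$.

So the last slot of $\Psi-\mathrm{id}$ has $\varrho$-norm at most $3\varrho\sum_{\ell\ge1}(4D\alpha)^\ell$. For large $C$ these bounds sum to less than $1$, which proves (9).

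Next we relate $\Psi$ to $\Gamma$. The map
$$(g,\psi)\mapsto g(b)+\nu^{-1/2}\Bigl(\sum_{\xi\in U}\psi(\xi)-\nu R\psi(b)\Bigr)$$
is an isometry from $L^2(b)\oplus L^2(\xi)$ into $L^2(U)$. By the Mecke formula for Poisson processes, its adjoint sends $\Gamma$ to $(w-1,\ \sqrt\nu\,\phi R^*w)$. Since $k^{\ell/2}\le k$ for $\ell\in\mathcal M$, a single linear contraction sends $\sqrt k\,\Gamma$ to $\Psi$.

Now expand $G=\sum_{J\subseteq[k]}\prod_{j\in J}\Gamma(U_j)$. Terms with different $J$ are orthogonal. Also $\binom kr\ge k^r/(2\,r!)$ for $r\le D$. Applying the contraction to each factor in (7) gives
$$\mathrm{Var}f\ge\frac12\sum_{r=1}^D\frac{\|B_r\|^2}{r!},\qquad B_r=\sum_{\substack{a_1,\dots,a_r\ge1\\a_1+\dots+a_r\le D}}(\Psi_{a_1}\otimes\dots\otimes\Psi_{a_r})A_{a_1+\dots+a_r}.$$

Let $\Lambda=\max_a\|A_a\|/\sqrt{a!}$, attained at $a=r$. There are at most $D^i$ ways to write $r+i$ as an ordered sum of $r$ positive integers, and $(r+i)!/r!\le D^i$. So by (9),
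$$\frac{\|B_r\|}{\sqrt{r!}}\ge\Lambda-\Lambda\sum_{i\ge1}\bigl(D^{3/2}/\varrho\bigr)^i=\frac\Lambda2.$$
Hence $\mathrm{Var}f\ge\Lambda^2/8$.

#### 4.3.5 Conclusion

Let $Y(b)$ be the product of the first four coordinates of $b$. Then $p^2S=\sum_jY(b_j)$ has mean $0$ and variance $k$. Moreover $Y=I_4(A)$ for a traceless tensor $A$ with $|A|_*=1$.

Since $\mathbb E[G\mid b_j]=w(b_j)$ and $\|A_a\|\le\varrho^a\Lambda$, equations (7) and (8) give
$$|\mathbb E[fY(b_j)]|\le\sum_{a=1}^D\|\Pi_4w_a\|\,\|A_a\|\le3\alpha^4\Lambda.$$
The squared correlation of $f$ and $S$ is therefore at most
$$\frac{(3k\alpha^4\Lambda)^2}{k\,\Lambda^2/8}=\frac{72\,(2D^6)^8}{k}\le k^{-1/2}.$$
This implies the stated bound on the mean squared error. ∎

### 4.4 Proof of Proposition 4

Write $m=m_*$, $b_j=\sqrt p\,\beta_j$ and $x^J=\prod_{i\in J}x_i$. We estimate $p^2S$, whose variance is $k$. The estimator is a tensor network with distinct edge labels, as in [Wei23].

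**The estimator.** Fix an integer $q\ge2/\epsilon$. For $m=3$, let $\mathcal G$ be a ladder with $q$ rungs and an open leg at each of the four ends of its rails. For $m=4$, contract each rung to one node. Counting legs, every node has degree $m$.

The graph $\mathcal G$ is 2-edge-connected, and it becomes 3-edge-connected when each rail is closed into a cycle. So every nonempty proper set of nodes has at least two boundary edges, and at least three boundary edges and open legs in total.

Insert $q$ nodes of degree two into every edge and every open leg. Split the samples at random among all nodes, so that each node receives a Poisson batch of mean $n'\asymp n$. At a node $u$ of degree $d\in\{2,m\}$, put
$$Y^u_J=\frac{kp^{d/2}}{d!\,n'}\sum_{i\text{ in batch }u}y_i^dx_i^J\quad(|J|=d),\qquad\text{so that}\qquad\mathbb E[Y^u_J\mid b]=\sum_jb_j^J.$$
Label the four open ends $1,2,3,4$. Let $f$ be the average of $\prod_uY^u_{\sigma(u)}$ over injective labelings $\sigma$ of the other edges by $\{5,\dots,p\}$. Here $\sigma(u)$ is the set of labels at $u$. Averaging over the random splitting turns $f$ into a statistic of constant degree, without increasing its error.

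**Reduction to white noise.** The event $\max_j\|\beta_j\|>2$ has probability $e^{-\Omega(p)}$ and contributes negligibly. Outside it, hypercontractivity shows that the conditional covariance of $Y^u$ is at most $v_dI$, where $v_d=C'k^2p^d/n$. Thus
$$v_2\lesssim p^{1-\epsilon},\qquad v_m\lesssim(p/k)^mk^{m/2-\epsilon}.$$
The statistic $f$ is multilinear in the conditionally independent vectors $Y^u$. So its conditional variance is increasing in each covariance, and we may assume
$$Y^u_J=\sum_jb_j^J+\sqrt{v_d}\,Z^u_J$$
with independent standard Gaussians $Z^u_J$.

**Colorings.** Expand the product by giving each node a color $j\in[k]$ or marking it as noise. The monochromatic terms sum to
$$\sum_jb_j^{\{1,2,3,4\}}\operatorname{avg}_\sigma\prod_eb_{j,\sigma(e)}^2.$$
Each average has mean $1$ and variance $O(1/p)$. So these terms equal $p^2S$ up to mean squared error $O(k/p)$.

For the other terms, call an edge *cut* unless its ends have the same color in $[k]$. In the second moment, a pair of labeled colorings contributes only if the following hold.

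- The two colorings have the same noise nodes.
- The label of every cut edge of the first is also used by the second.
- Every color of the second is used by the first. This is because every color class has a cut edge.

If one of these fails, some independent centered variable appears exactly once. The second moment is therefore at most a constant times the largest value of
$$k^{\#\text{colors}}\cdot\prod_{u\text{ noise}}v_{\deg u}\cdot p^{-\#\text{cut edges}}\tag{10}$$
over colorings that are not monochromatic. Splitting a color class into its connected components increases (10), so we may assume the classes are connected. It remains to show that (10) is $o(k)$.

**Removing the inserted nodes.** Call each color class, and each noise node, a *part*. A part is *inner* if it contains no node of $\mathcal G$. Pair each inner part with one cut edge on its path. The pair contributes $k/p$ or $v_2/p$, and both are $o(1)$. A subdivided edge whose ends lie in different parts has one further cut edge, contributing $1/p$.

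If all $q$ inserted nodes of a path lie in inner parts, these parts contribute $O(k/p)$ in total. This happens on every edge between two noise nodes of $\mathcal G$, and on every leg at a noise node.

Distribute the factor $(p/k)^m$ in $v_m$ over the $m$ paths at that node. Then each edge of $\mathcal G$ between different parts contributes $O(1/k)$, and every other path contributes $O(1)$.

If $\mathcal G$ is monochromatic, there is an inner part and (10) is $o(k)$. Otherwise, suppose $\mathcal G$ has $c$ colors, $h$ noise nodes and $e$ cut edges. Then (10) is $O(k^E)$, where $E=c+(m/2-\epsilon)h-e$.

**The ladder.** Let $o\le4$ count the open legs at noise nodes, and let $\partial$ be the sum of the boundary sizes of the color classes. Then $2e=mh-o+\partial$, so
$$E=c-\epsilon h+(o-\partial)/2,\qquad\partial\ge2c.$$
If $h=0$ or $h\ge q$, this gives $E\le0$.

If $1\le h<q$, we claim $\partial\ge2(c-1)+o$. For $c\ge2$, this follows from $\partial\ge3c-(4-o)$. For $c=1$, some rung has no noise, and the four rail segments from it to the open legs are edge-disjoint. Each segment that ends at a noise node contains a boundary edge of the color class, so $\partial\ge o$. In both cases $E\le1-\epsilon$. ∎

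## 5 Proofs of Technical Lemmas

### 5.1 Proof of Lemma 1

We have $\mathbb E\|Z\|_F^2\le N_1N_2\le N^2/4$, so truncation occurs with probability at most $\eta^2/4$. By Cauchy–Schwarz, it changes $\mathbb E\,u^\top Zv$ by at most $\eta/2$ for all unit vectors $u,v$. Also $\mathbb EZZ^\top\preceq N_2I$ and $\mathbb EZ^\top Z\preceq N_1I$. Apply Fact A(ii) to the centered truncated matrices. ∎

### 5.2 Proof of Lemma 2

Let $t=(t_a)_{a\le N}$. Append $N-1$ fresh standard Gaussian vectors to $x$, and mix them by an orthogonal matrix whose first column is $t/\|t\|$. This gives independent standard Gaussian vectors $x^1,\dots,x^N$, independent of the label, with $\sum_at_ax^a=\|t\|x$. Put
$$Z=\exp\Bigl(\mathrm i\|t\|y-\mathrm i\sum_at_a\langle v_a,x^a\rangle\Bigr)\bigotimes_a(1,-\mathrm ix^a).$$
Given the label $j$, the phase is $\sum_at_a\langle\beta_j-v_a,x^a\rangle$. Since $\mathbb E\,e^{\mathrm i\langle c,x\rangle}(1,-\mathrm ix)=e^{-\|c\|^2/2}(1,c)$, the mean of $Z$ is as claimed.

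The exponential has modulus one, so $\mathbb EZZ^*=I$ when $Z$ is viewed as a vector. Hence $\operatorname{Re}Z$ is normalized. ∎

### 5.3 Proof of Lemma 3

By Fact A(i), $\mathbb E\|\mathcal T(\cdot,\cdot,g)\|\le s$, where $s=2\sqrt{\log2N}$.

First suppose that $g=\lambda f+g'$, with $\lambda=4s/\delta$ and $g'$ standard Gaussian. With probability at least $1/2$, we have $\|\mathcal T(\cdot,\cdot,g')\|\le2s$. Comparing $u$ with $u_0$ then gives $\mathcal T(u,u,f)\ge1-2\delta$.

The output has norm at most $1+\delta$. So its squared distance from $f$ is at most $(1+\delta)^2+1-2(1-2\delta)\le7\delta$.

Finally, the likelihood ratio of the shifted Gaussian has second moment at most $e^{\lambda^2}$. By Cauchy–Schwarz, success has probability at least $\frac14e^{-\lambda^2}$ without the shift. ∎

### 5.4 Proof of Lemma 4

Fix $p+1$ samples whose labels are not all equal, say $z_1\ne z_2$. The determinant of their augmented matrix is a polynomial in the covariates. It is nonzero when $x_1=x_2$, $\langle x_1,\beta_{z_1}-\beta_{z_2}\rangle\ne0$, and $x_2,\dots,x_{p+1}$ form a basis. So almost surely these equations are inconsistent, which proves the first claim.

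By a Chernoff bound, with probability $1-\zeta/2$ every label occurs at least $p+1$ times. Put $r=\zeta\Delta/(4n_0^2)$. For each $\beta_j$ within $r$ of the list, fix one such candidate.

Take one sample with label $j$ and one with another label. Their residuals at this candidate are independent Gaussians, with standard deviations at most $r$ and at least $\Delta/2$. The first is larger in absolute value with probability at most $2r/\Delta$. A union bound over at most $n_0^2$ ordered pairs finishes the proof. ∎

### 5.5 Proof of Lemma 5

**Diagrams.** The coefficient of $g_1^{\diamond i}\diamond g_2^{\diamond i'}$ in $\gamma$ has absolute value at most $1$. So the part of $\gamma u^j/j!$ of degree $a\le D$ is a sum of products, with coefficients of absolute value at most $1$. Each product has $a$ factors, which we call vertices.

- There are $a-j$ *Gaussian vertices* $g_1$ or $g_2$, multiplied by the Wick product.
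- There are $j$ *sample vertices* $\nu\Pi_{\ell'}R\phi$, with $m\le\ell'\le D$.

A vertex of order $\ell'$ has $\ell'$ legs. We give each vertex its own argument in $\Theta$ and bound the resulting multilinear map. Restricting it to symmetric tensors can only decrease its norm.

Pair such a product with $I_\ell(A)$, where $|A|_*=1$. By Fact C(ii), the result is a sum of contractions, multiplied by a factor at most $1$. The sum runs over perfect matchings of all legs, including those of $A$. No edge lies within a vertex or within $A$, and no edge joins two Gaussian vertices.

In Case I we have instead
$$\mathbb E[I_\ell(A)F^{(j)}]=\mathbb E\bigl[I_\ell(A)(b+\mu)\,\tilde u(b)^j\bigr]/j!.$$
The tensor $H_{\ell'}(b+\mu)$ is the sum, over subsets of its legs, of $\mu$ on each leg of the subset and a Hermite tensor on the rest. So the projection defining $\tilde u$ deletes some of the same diagrams. It keeps exactly those in which every sample vertex has at least two legs not joined to Gaussian vertices.

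**One diagram.** Let $N\le D^2$ be the total number of legs of the $a$ vertices, and let $e$ be the number of edges not touching $A$. We claim that the contraction has squared norm at most $2^Np^e$, as a functional on the tensor product of the vertex spaces $(\mathcal C_{\ell'},|\cdot|)$.

By the definition of $|\cdot|_*$, this squared norm is a sum of at most $2^N$ terms. Each term is an average of full contractions of two copies of the diagram, in which every leg is paired with a leg of the same vertex or of its twin. Such a contraction equals $p^{\#\text{loops}}\|\mathrm{tr}^cA\|_F^2$ for some $c$.

No edge lies within a vertex, so each closed loop uses at least two of the $2e$ edges not touching $A$. There are thus at most $e$ loops, which proves the claim.

**Weights on legs.** By (6), the map from $\Theta$ to a Gaussian vertex of order $\ell'$ has squared norm at most $k^{-\ell'/2}$. Give each of its legs weight $k^{-1/2}$.

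By (5), the map to a sample vertex has squared norm at most $(n/k^2)(2D/p)^{\ell'}$. This is at most
$$t_{\ell'}=\tau(2D)^{\ell'}k^{-(\ell'-m)/2}$$
times the product of the following leg weights.

- In Case II, every leg has weight $\sqrt k/p$.
- In Case I, two legs not joined to Gaussian vertices have weight $p^{-1/2}$, and the others have weight $\sqrt k/p$.

Since $k\le p$, the two weights on any edge not touching $A$ multiply to at most $1/p$. This cancels the factor $p^e$. Each of the $\ell$ legs joined to $A$ has weight at most $k^{-1/2}$. So one diagram contributes operator norm at most
$$2^{N/2}\,k^{-\ell/4}\prod_{\text{sample vertices}}\sqrt{t_{\ell'}}.$$

**Summation.** Since $\ell\le N\le D^2$, there are at most $(2D^2)^N$ diagrams. Since $a\le N$, we have $2^{N/2}(2D^2)^N\varrho^a\le D^{6N}$.

Let $N_s$ be the number of legs of sample vertices. Gaussian legs are never matched to each other, so there are at most $N_s+\ell$ of them. Hence $N\le2N_s+\ell$, and there are at most $2^{N_s+\ell+1}$ possible sequences of Gaussian vertices. Summing over the orders of the sample vertices,
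$$\|\Pi_\ell F^{(j)}\|_\varrho\le2\,(2D^6k^{-1/4})^\ell\Bigl(\sum_{\ell'\ge m}(2D^{12})^{\ell'}\sqrt{t_{\ell'}}\Bigr)^j.$$
Since $k\ge D^C$, the inner sum is at most twice its first term. As $m\le4$, it is at most $D^{60}\sqrt\tau$. ∎

## 6 Auxiliary Results

**Fact A (Matrix concentration [Tro15, Tro16]).**

(i) For symmetric $N\times N$ matrices $T_c$ and independent standard Gaussians $g_c$,
$$\mathbb E\Bigl\|\sum_cg_cT_c\Bigr\|\le\Bigl(2\log(2N)\Bigl\|\sum_cT_c^2\Bigr\|\Bigr)^{1/2}.$$

For the next two parts, let $X_i$ be independent centered $N_1\times N_2$ matrices. Put $N=N_1+N_2$ and $v=\max(\|\sum\mathbb EX_iX_i^\top\|,\|\sum\mathbb EX_i^\top X_i\|)$.

(ii) If $\|X_i\|\le B$, then $\mathbb P(\|\sum X_i\|\ge t)\le N\exp(-t^2/(2v+2Bt/3))$.

(iii) $\mathbb E\|\sum X_i\|\lesssim\sqrt{v\log N}+\log N\,(\mathbb E\max_i\|X_i\|^2)^{1/2}$.

**Fact B.** If all $\|c_j\|\le1$, the matrix with columns $a_j\otimes c_j$ has operator norm at most that of the matrix with columns $a_j$. This is Schur's inequality $\|A\circ B\|\le\|A\|\max_jB_{jj}$ for positive semidefinite matrices, applied to Gram matrices.

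**Fact C (Gaussian polynomials; see [Jan97]).**

(i) *Hypercontractivity.* A polynomial $X$ of degree $d$ in Gaussian variables satisfies $\|X\|_{L^q}\le(q-1)^{d/2}\|X\|_{L^2}$ for $q\ge2$.

(ii) *Diagram formula.* The expectation $\mathbb E\prod_v\langle A_v,H_{\ell_v}(b)\rangle$ is the sum of the contractions of $\bigotimes_vA_v$ over all perfect matchings with no edge inside a factor. Moreover $\langle A,H_\ell\rangle\diamond\langle B,H_{\ell'}\rangle=\langle A\otimes B,H_{\ell+\ell'}\rangle$.

(iii) On univariate polynomials of degree at most $D$, multiplication by $h_\ell$ has Gaussian $L^2$ operator norm at most $2^\ell(D+\ell)^{\ell/2}$. Indeed, multiplication by $\sqrt{\ell!}\,h_\ell$ equals $\sum_i\binom\ell i(\partial^*)^i\partial^{\ell-i}$, and each application of $\partial$ or $\partial^*$ in this sum has norm at most $\sqrt{D+\ell}$.
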